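# Robust Wisdom of the Crowd Is Undecidable with Three Actions, Five States and Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents act in turn and learn about a fixed state from their predecessors' outcomes. The crowd is *robustly wise* if its choices are socially optimal for every full-support prior and every number of agents. With two states, two actions and binary outcomes, this property has a simple characterization. This paper shows that no effective characterization exists for general finite environments. When a success or failure comes with a report from a fixed finite set, robust wisdom is undecidable with five states and three actions, even if all outcomes have positive probability. No finite system of polynomial conditions describes it, and no bounded number of agents suffices to test it. Long-run efficiency at every full-support prior is also undecidable, with six states, if any finite number of actions, payoff ties and zero probabilities are allowed. In contrast, when all probabilities are positive and rational, an algorithm can either refute robust wisdom or certify that the welfare loss is below any given positive tolerance, uniformly over priors and numbers of agents.

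**Keywords:** Observational learning; myopic policies; Bayesian bandits; undecidability; recommendation platforms.

## 1 Introduction

People who try a technology or a treatment produce information for those who come later, but have no reason to value it. In some environments this externality is harmless: each agent's selfish choice is also the one a planner would make, whatever the prior and however many agents follow. Fershtman (2026) calls this a robust wisdom of the crowd. Which environments have it?

An example shows what is involved. There are two equally likely states and three actions.

| | success probability in $A$ | success probability in $B$ | report |
|---|---|---|---|
| action $\alpha$ | 2/3 | 1/3 | none |
| action $\beta$ | 1/3 | 2/3 | none |
| action $\gamma$ | 1/3 | 1/3 | reveals the state |

Actions $\alpha$ and $\beta$ are *competing*: a success of one carries the same news as a failure of the other. If these were the only actions, the crowd would be robustly wise. No agent ever wants $\gamma$, but a planner might. With two agents, equilibrium yields $1/2+5/9=19/18$ expected successes, while starting with $\gamma$ yields only $1/3+2/3=1$. With three agents the figures are $29/18$ and $30/18$, so the equilibrium is inefficient.

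Here three agents were enough to expose the conflict. In Fershtman's model, with two states, two actions and no reports, they always are. Dominant actions aside, the crowd in that model is robustly wise exactly when the actions are symmetric or competing. He leaves open what the analogue of this characterization is with more states. More broadly, Chen, Lin and Zhang (2022) describe the conditions for optimality of the myopic policy as an open question.

The main result of this paper is that, for general finite environments, the question has no effective answer. From any integer polynomial $H$ we construct an environment with five states, three actions and finitely many reports. The crowd in this environment is robustly wise if and only if $H$ has no zero in the nonnegative integers (Theorem 1). By the negative solution of Hilbert's tenth problem, no algorithm decides robust wisdom. This remains true for one fixed report set, and for an infinite horizon with any fixed discount factor.

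The constructed environments have the form of the example. Two actions are competing, and no agent ever chooses the third. Equilibrium behavior is a single linear threshold rule, and every outcome has positive probability in every state. What cannot be decided is whether the planner would ever use the third action.

Two further results concern weaker notions of efficiency. If we ask only that the loss per agent vanish at each full-support prior, the question is again undecidable (Theorem 2). That construction has six states, but it uses an unbounded number of actions, payoff ties and zero probabilities. If we instead allow a tolerance, a test exists. For positive rational probabilities and any $\varepsilon>0$, an algorithm either refutes robust wisdom or certifies that the total loss never exceeds $\varepsilon$ (Theorem 3).

After a review of earlier work, Section 2 sets out the model and Section 3 presents the results. Section 4 interprets them for recommendation platforms, and Section 5 discusses their limits. The Appendix contains the proofs.

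### 1.1 Related literature

Exact optimality of myopic play has been studied since Bradt, Johnson and Karlin (1956). Feldman (1962) proved it for the symmetric two-armed problem, and Rodman (1978) extended his result to many arms. Kelley (1974) gave necessary and sufficient conditions for two Bernoulli arms and two states. Keener (1985) solved the infinite-horizon problem with two arms and two states, and Banks and Sundaram (1992) proved myopic optimality for discounted, independent arms of two types. The closest paper is Fershtman (2026). The robustness question, the notion of competing actions and the use of an advantage function are taken from it.

Economically, the model is one of learning from outcomes (Wolitzky, 2018; Banihashem et al., 2023). Kremer, Mansour and Perry (2014) and Che and Hörner (2018) design recommendations that induce myopic agents to explore. Slivkins, Xu and Zuo (2025) characterize the long-run success of a non-Bayesian greedy algorithm in finite environments by an identifiability condition. A Bayesian relative of their condition appears in the proof of Theorem 3.

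Planning in partially observable Markov decision processes is undecidable (Madani, Hanks and Condon, 2003). Those reductions use a hidden state that moves and a specified initial belief. Here the state is fixed, and the prior is not part of the input, so a reduction must control the planner's incentives at every belief. Hanneke and Yang (2023) show that bandit learnability of an infinite class can be independent of set theory, whereas every object here is a finite table. Chatterjee et al. (2025) approximate values in decision processes with a fixed hidden environment, in the same spirit as Theorem 3.

Several ingredients of the proofs are classical. The coefficient identity (1) is the one behind Pólya's (1928) theorem on positive forms. Storing counts in prime exponents is Gödel numbering. Hilbert's tenth problem has also been encoded in probabilistic automata with commuting matrices (Bell, 2022). Theorem 2 adapts the simulation of counter machines by piecewise affine maps in Blondel et al. (2001).

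## 2 A Model

There are finite sets of states $\Omega$, actions $\Sigma$ and reports $Y$. The state $\omega$ is drawn once from a common prior $p$. **Priors have full support throughout.** Agents $1,2,\ldots$ move in order. An agent who takes action $\sigma$ generates an outcome $(\theta,y)\in\{0,1\}\times Y$ with probability $q(\theta,y\mid\sigma,\omega)$, independently of the past given $\sigma$ and $\omega$. Her payoff is the success indicator $\theta$. The report $y$, such as a review or a test result, does not enter payoffs. All past actions and outcomes are public.

The table $q$ is an *information structure*. It is *rational* if all its entries are rational, and *positive* if none is zero. Fershtman's model is the case $|\Omega|=|\Sigma|=2$ and $|Y|=1$. Actions $\alpha$ and $\beta$ are *competing* if $q(\theta,y\mid\alpha,\omega)=q(1-\theta,y\mid\beta,\omega)$ for all $\theta,y,\omega$.

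Write $\mu_\sigma(\omega)$ for the success probability of $\sigma$ in state $\omega$, and $\mu_\sigma(p)=\sum_\omega p_\omega\mu_\sigma(\omega)$. An *equilibrium* is a policy $\pi$ under which every agent maximizes $\mu_\sigma$ at her posterior, with ties broken in any way. Let $V_N^\pi(p)$ be the expected number of successes among the first $N$ agents. Let $V_N^W(p)$ be its maximum over all policies. The *welfare loss* is $V_N^W(p)-V_N^\pi(p)$, and $\pi$ is *efficient* at $(p,N)$ if the loss is zero.

## 3 Main results

**Definition 1 (Robust wisdom).** An information structure is *robustly wise* if every equilibrium is efficient for every prior and every $N$.

### 3.1 Exact efficiency

Let $\mathbb N=\{0,1,2,\ldots\}$.

**Theorem 1 (Reduction).** *There is an algorithm that converts any polynomial $H\in\mathbb Z[u_1,\ldots,u_k]$ into a positive rational information structure $q_H$ with five states, three actions and finitely many reports. Two of the actions are competing, the third is never chosen in equilibrium, and:*

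1. *If $H$ has no zero in $\mathbb N^k$, then $q_H$ is robustly wise.*
2. *If $H$ has a zero in $\mathbb N^k$, then for some $N$ and a nonempty open set of priors, no equilibrium of $q_H$ is efficient.*

*One report set serves for all polynomials with a given number of variables and a given bound on the degree. Both conclusions also hold for an infinite horizon with any fixed discount factor $\delta\in(0,1)$.*

In the first case all equilibria are efficient, and in the second none is. The result therefore does not depend on how ties are broken.

**Corollary 1 (No effective characterization).** *There is a finite set $Y$ such that, among positive information structures with five states, three actions and report set $Y$:*

1. *Robust wisdom of rational structures is undecidable. More precisely, it is $\Pi^0_1$-complete.*
2. *For every $N_0$, some rational structure is not robustly wise, although all its equilibria are efficient at all priors for all $N\le N_0$.*
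3. *The robustly wise structures do not form a semialgebraic set. That is, no finite Boolean combination of polynomial inequalities with real coefficients describes them.*

The idea of the construction is as follows. Reports consist of labels, so a history is summarized by a vector of label counts. The planner's gain from the third action is a weighted sum, over these vectors, of a polynomial that we can design. Some terms of the sum are positive regardless of $H$, but they are outweighed by the current agent's sacrifice. Another term can be positive only if $H$ has a zero. If it does, a suitable prior makes every negative term vanish.

#### Encoding the polynomial

Append an unused variable to $H$, and let $k$ now include it. This ensures that if $H$ has a zero, it has one other than the origin. Fix an integer $e\ge\max\{2,\,2\deg H\}$ and set
$$h=1-2H^2 .$$
On $\mathbb N^k$, $h$ equals $1$ at the zeros of $H$ and is negative elsewhere.

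The *labels* are $a,b,d,o,1,\ldots,k$, and each label $\ell$ has an indeterminate $X_\ell$. For a vector $m$ of label counts, write $|m|=\sum m_\ell$, $m!=\prod m_\ell!$ and $X^m=\prod X_\ell^{m_\ell}$. Let $(v)_i=v(v-1)\cdots(v-i+1)$ and $(m)_\nu=\prod(m_\ell)_{\nu_\ell}$. For a polynomial $F=\sum F_\nu X^\nu$, put
$$\|F\|=\sum_\nu|F_\nu|,\qquad \widetilde F(m)=\sum_\nu F_\nu\,(m)_\nu .$$

**Lemma 1 (Encoding).** *One can compute a nonzero homogeneous polynomial $P\in\mathbb Q[X_a,X_b,X_1,\ldots,X_k]$ of degree $2e$ such that, for all $v,j\in\mathbb N$ and $u\in\mathbb N^k$,*
$$\widetilde P(v+j,v,u)\ \le\ \widetilde P(v,v,u)=(v)_e\,h(u).$$

#### The information structure

Let $r_1,\ldots,r_k$ be the first $k$ odd primes, and let $w_i=1/(k(r_i-1))$. The states are $A,B,C,D,O$. Figure 1 gives each label a weight $W_\ell(\omega)$ in each state.

| | $a$ | $b$ | $d$ | $o$ | $i\in\{1,\ldots,k\}$ |
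|---|---|---|---|---|---|
| $A$ | 4 | 1 | 1 | 1 | $w_i$ |
| $B$ | 1 | 4 | 1 | 1 | $w_i$ |
| $C$ | 2 | 2 | 1 | 1 | $r_iw_i$ |
| $D$ | 2 | 2 | 2 | 1 | $w_i$ |
| $O$ | 2 | 2 | 1 | 2 | $w_i$ |

Figure 1: Label weights

Every row sums to $M=7+\sum_iw_i<8$. A *draw* in state $\omega$ yields label $\ell$ with probability $W_\ell(\omega)/M$. Write $W^m(\omega)=\prod_\ell W_\ell(\omega)^{m_\ell}$, and define
$$L=\frac1M\sum_\ell X_\ell,\qquad Q=P\,X_a\,(X_d-X_o)(X_d-2X_o),\qquad n=2e+3,\qquad \kappa=\frac{1}{16^{n}\|P\|}.$$
The polynomial $Q$ is homogeneous of degree $n$. By the multinomial theorem, for $|m|=s+2e$,
$$(L^sP)_m=c(m)\widetilde P(m),\qquad\text{where } c(m)=\frac{s!}{M^s\,m!}>0. \tag{1}$$

A report is a pair $(\ell,m)$, where $\ell$ is a label and $m$ is a count vector with $|m|=n$. Under every action, $\ell$ is a draw, and $m$ is independent of $\ell$ given the state. The law of $m$ depends on the action.

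- Under $\alpha$ and $\beta$, $m$ counts $n$ independent draws, so its probability is $(L^n)_mW^m(\omega)$.
- Under $\gamma$, its probability is $(L^n+\kappa Q)_mW^m(\omega)$ in states $A,B,C,D$. In state $O$ it is the same as under $\alpha$.

The probabilities under $\gamma$ sum to one because $Q$ vanishes at each of the first four rows of Figure 1. They are positive because $\kappa|Q_m|\le6\cdot16^{-n}<8^{-n}<(L^n)_m$.

It remains to specify successes. Let
$$R(x)=x_A-x_B-x_C-x_D .$$
The rows of Figure 1 are linearly independent. Indeed, the coefficients of a vanishing combination sum to zero, since the row sums agree. Columns $d$, $o$ and $1$ then eliminate $D$, $O$ and $C$, and column $a$ eliminates $A$ and $B$.

We can therefore compute rational-valued functions $\zeta$ and $\zeta'$ of a draw whose means in the five states are $(1,-1,-1,-1,0)$ and $(0,0,0,0,1)$. Fix a rational $\eta>0$ with $\eta|\zeta|<1/2$ and $\eta|\zeta'|<1/2$. Given the report, and regardless of the state, let $\alpha$, $\beta$ and $\gamma$ succeed with probabilities $\frac12+\eta\zeta(\ell)$, $\frac12-\eta\zeta(\ell)$ and $\frac12-\eta\zeta'(\ell)$.

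This completes the definition of $q_H$. The actions $\alpha$ and $\beta$ are competing, and
$$\mu_\alpha(p)=\tfrac12+\eta R(p),\qquad \mu_\beta(p)=\tfrac12-\eta R(p),\qquad \mu_\gamma(p)=\tfrac12-\eta p_O. \tag{2}$$
Posteriors always have full support, so no agent chooses $\gamma$.

#### The advantage function

Normalize payoffs by subtracting $1/2$ and dividing by $\eta$. Let $\phi_N(p)$ be the gain, relative to equilibrium play, from having the current agent take $\gamma$ when $N$ equilibrium agents follow her. Functions of beliefs are extended to positive vectors $x$ by homogeneity of degree one.

With $S=x_A-x_B-x_C$, define
$$\Theta(x)=2(S-x_D)^+-3(S-2x_D)^++(S-4x_D)^+ .$$
As a function of $S$, this rises linearly from $0$ at $S=x_D$ to $2x_D$ at $S=2x_D$, and falls linearly to $0$ at $S=4x_D$. It vanishes elsewhere. In particular,
$$0\le\Theta(x)\le2\min\{R(x)^+,\,x_D\}. \tag{3}$$
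For a count vector $m$, put
$$j=m_a-m_b,\qquad g(m)=\prod_{i=1}^k r_i^{m_i},\qquad \lambda(m)=2^{m_a+m_b}\prod_{i=1}^k w_i^{m_i},$$
$$\Theta_m(x)=\lambda(m)\,\Theta\big(2^{j+2}x_A,\ 2^{-j}x_B,\ 2g(m)x_C,\ 2^{m_d+1}x_D\big). \tag{4}$$

**Lemma 2 (Representation of $\phi$).** *Let $s_t=(n+1)t+1$. Then*
$$\phi_N(x)=2\kappa\sum_{t=0}^{N-1}I_t(x)-|R(x)|-x_O,\qquad\text{where}\quad I_t(x)=\sum_{|m|=s_t+2e}c(m)\widetilde P(m)\,\Theta_m(x).$$

The term $|R(x)|+x_O$ is the current agent's sacrifice, and $2\kappa I_t(x)$ is the effect on her $(t+1)$-th successor. If $H$ has no zero, Lemma 1 makes every term with $j\ge0$ nonpositive. The weights in Figure 1 are chosen so that the terms with $j<0$ are bounded by a summable multiple of the sacrifice.

**Lemma 3 (No zero).** *If $H$ has no zero in $\mathbb N^k$, then $2\kappa\sum_{t\ge0}I_t(x)^+\le|R(x)|$ for all positive $x$.*

If $H$ has a zero, the terms it contributes must be separated from the negative ones. This is the role of states $C$ and $D$. The likelihood of $C$ records $(m_1,\ldots,m_k)$ in the integer $g(m)$. When $D$ is very unlikely, the support of $\Theta$ is narrow enough to select a single value of that integer.

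**Lemma 4 (Isolating a zero).** *Suppose $H(u^*)=0$ with $u^*\in\mathbb N^k\setminus\{0\}$, and let $g^*=\prod_i r_i^{u_i^*}\ge 3$. For $z>0$, let $x(z)$ have coordinates*
$$(x_A,x_B,x_C,x_D)=(2g^*-1+z,\ 2g^*-4,\ 3,\ z).$$
*Then $R(x(z))=0$ and $|I_t(x(z))|\le4^{e+1}\|P\|z$. The limit $\lim_{z\downarrow0}I_t(x(z))/z$ exists and is nonnegative for every $t$. It is positive whenever $s_t\ge|u^*|$.*

Theorem 1 follows from Lemmas 2–4 by backward induction.

### 3.2 Long-run efficiency

Call $q$ *wise in the long run* if $(V_N^W(p)-V_N^\pi(p))/N\to0$ for every prior $p$ and every equilibrium $\pi$.

**Theorem 2 (Long-run wisdom).** *Wisdom in the long run is undecidable for rational information structures with six states and any finite number of actions, when zero probabilities and payoff ties are allowed. This holds even for structures known to satisfy one of the following:*

1. *At each prior, the welfare loss is bounded over all $N$ and all equilibria.*
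2. *On a nonempty open set of priors, every equilibrium loses at least $N/4-1$ for every $N$.*

In the construction, the actions that agents consider perform equally well in the two likely states. Choices are therefore settled by the relative probabilities of four unlikely states. These ratios serve as the registers of a counter machine, and each agent's choice executes one instruction. In the likely states, the crowd learns the truth only if the machine halts.

### 3.3 Approximate efficiency

**Theorem 3 (Certification with a tolerance).** *There is an algorithm that takes a positive rational information structure $q$ of any finite size and a rational $\varepsilon>0$, and always halts with a correct statement of one of the following forms:*

1. *$q$ is not robustly wise.*
2. *The welfare loss is at most $\varepsilon$ for every prior, every $N$ and every equilibrium.*

The algorithm first checks a necessary condition for robust wisdom. It says that an action agents use cannot be both myopically optimal and uninformative at a belief where learning the state would be valuable. Under this condition, all agents after the first $T$ together lose $O(T^{-1/2})$ relative to full information. The constant is computable and does not depend on the prior. The first $T$ agents can then be checked directly.

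## 4 AI recommendation platforms

As in Fershtman (2026), the planner can be read as a platform that sees past outcomes, has its recommendations followed, and maximizes its users' total successes. A regulator might wish to exempt the platform from oversight whenever it could never gain by giving a user an inferior recommendation in order to learn.

Theorem 1 shows that no general procedure can decide who qualifies. This is so even if the regulator knows the platform's objective and its statistical model exactly, and there are only three products. Testing on a bounded population does not settle the matter either, by part 2 of Corollary 1. Individual cases can also be hard. The Riemann hypothesis is equivalent to the unsolvability of a particular Diophantine equation (Davis, Matiyasevich and Robinson, 1976). Hence there is a three-product platform that qualifies if and only if the Riemann hypothesis is true.

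For positive rational models, Theorem 3 gives a standard that can be applied in principle. The regulator fixes a tolerance $\varepsilon$ and approves the platform when the algorithm returns its second answer. Every robustly wise environment is approved. In an approved environment, the platform's total gain from departing from its users' interests is at most $\varepsilon$, however many users it has.

## 5 Concluding remarks and extensions

Robust wisdom has a complete description in the binary model. With three actions, five states and a sufficiently rich finite set of reports, it has no description that an algorithm could check. Further characterizations must therefore restrict the class of environments or allow a tolerance.

State $O$ serves only to keep indifferent agents away from $\gamma$. If robust wisdom is weakened to require just one efficient equilibrium at each $(p,N)$, then $O$ can be deleted and four states suffice. When $H$ has no zero, the same proof shows that the equilibria avoiding $\gamma$ are efficient. When it has one, move the prior in the proof of part 2 slightly, off the finitely many hyperplanes on which some agent within the horizon is indifferent. Equilibrium play is then unique and inefficient.

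The results have limits. The report set in Corollary 1 is very large, and the losses in Theorem 1 can be very small. By Theorem 3, the latter is unavoidable for positive structures. No useful bound is claimed on the running time in Theorem 3. Finally, the reduction in Theorem 1 uses both the reports and the third action. It does not apply to models without reports or with only two actions.

## A Appendix

**Proof of Lemma 1.** Since $\deg h\le e$, we can write $h(u)=\sum_{|\nu|\le e}h_\nu\,(u)_\nu$ with $\nu\in\mathbb N^k$.

Fix $s\in\{e,\ldots,2e\}$. For $e\le i\le s$, the polynomial $(v)_i(v)_{s-i}$ has degree $s$ and vanishes at $v=0,\ldots,i-1$. It does not vanish at $v=i$, because $s-i\le i$. These $s-e+1$ polynomials are thus linearly independent. They form a basis of the space of polynomials of degree at most $s$ that are divisible by $(v)_e$. Hence there are unique rationals $\chi_{s,i}$ with
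$$(v)_e=\sum_{i=e}^s\chi_{s,i}\,(v)_i(v)_{s-i}.$$
Define
$$P_0=\sum_{|\nu|\le e}h_\nu\,X_1^{\nu_1}\cdots X_k^{\nu_k}\sum_{i=e}^{2e-|\nu|}\chi_{2e-|\nu|,\,i}\,X_a^iX_b^{2e-|\nu|-i}.$$
This is homogeneous of degree $2e$, and $\widetilde P_0(v,v,u)=(v)_eh(u)$. Now put
$$P_1=(X_a-X_b)(X_a+X_b+X_1+\cdots+X_k)^{2e-1},\qquad P=P_0-2e\|P_0\|\,P_1 .$$

In the rest of this proof, count vectors have only the coordinates $a,b,1,\ldots,k$, and $1_a$ is the unit vector for $a$. Vandermonde's identity states that
$$\sum_{|\nu|=r}\frac{r!}{\nu!}(m)_\nu=(|m|)_r .$$
Together with $(m)_{\nu+1_a}=m_a(m-1_a)_\nu$ and its analogue for $b$, it gives
$$\widetilde P_1(m)=(m_a-m_b)\,(|m|-1)_{2e-1}.$$
So $\widetilde P(v,v,u)=(v)_eh(u)$, and in particular $P\ne0$.

Vandermonde's identity also gives $0\le(m)_\nu\le(|m|)_{|\nu|}$ for nonnegative integer vectors $m$. Hence, when $m_a\ge1$,
$$\widetilde P_0(m)-\widetilde P_0(m-1_a)=\sum_{\nu:\,\nu_a\ge1}(P_0)_\nu\,\nu_a\,(m-1_a)_{\nu-1_a}\le2e\|P_0\|\,(|m|-1)_{2e-1}.$$
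Sum this over the $j$ steps from $(v,v,u)$ to $(v+j,v,u)$. Since $(\cdot)_{2e-1}$ is nondecreasing on $\mathbb N$,
$$\widetilde P_0(v+j,v,u)-\widetilde P_0(v,v,u)\le2e\|P_0\|\,\widetilde P_1(v+j,v,u).$$
This is the required inequality. ∎

**Proof of Lemma 2.** Let $f$ be a function of $(x_A,x_B,x_C,x_D)$ that is homogeneous of degree one. Let $X_\ell$ act on it by $(X_\ell f)(x)=f(x\circ W_\ell)$, where $\circ$ is the coordinatewise product. These operators commute, so polynomials in them are well defined. The operator $X_o$ is the identity, and $X_d$ doubles $x_D$.

Given the action and the report, $\theta$ carries no information about the state. By Bayes' rule and homogeneity, the expected value of $f$ at the next posterior is the sum over reports of $f(x\circ\text{likelihood of the report})$. This equals $L^{n+1}f$ after $\alpha$ or $\beta$, and $L(L^n+\kappa Q)f$ after $\gamma$.

By (2), an equilibrium agent takes $\alpha$ or $\beta$ and has normalized payoff $|R|$. Every equilibrium with $N$ agents therefore has normalized value
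$$G_N=\sum_{t=0}^{N-1}L^{(n+1)t}|R| .$$
It follows that
$$\phi_N=-x_O+L(L^n+\kappa Q)G_N-G_{N+1}=\kappa\,LQ\,G_N-|R|-x_O .$$

The operator $(X_d-X_o)(X_d-2X_o)=X_d^2-3X_d+2$ sends $R$ to $0$ and $R^+$ to $\Theta$. Since $|R|=2R^+-R$, we get $Q|R|=2PX_a\Theta$, and so
$$LQ\,G_N=2\sum_{t=0}^{N-1}L^{s_t}P\,X_a\Theta .$$
On the states $A,B,C,D$ we have $W^m=\lambda(m)\,(2^j,2^{-j},g(m),2^{m_d})$ and $W_a=(4,1,2,2)$. Thus $X^mX_a\Theta=\Theta_m$. Expanding $L^{s_t}P$ by (1) completes the proof. ∎

**Proof of Lemma 3.** We begin with two bounds that hold for every $H$.

First, suppose $j\le-1$. In the argument of $\Theta$ in (4), the multiplier of $x_A$ is at most $2$, and the other three multipliers are at least $2$. The value of $R$ at that argument is thus at most $2R(x)$. By (3),
$$0\le\Theta_m(x)\le4\lambda(m)R(x)^+\qquad\text{whenever } m_a<m_b. \tag{5}$$

Second, let $\xi$ assign a number in $[0,2]$ to each label. By (1) and the triangle inequality,
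$$\sum_{|m|=s+2e}c(m)\,|\widetilde P(m)|\,\xi^m\le4^e\|P\|\,L(\xi)^s. \tag{6}$$

Now suppose $H$ has no zero. Then $h<0$ on $\mathbb N^k$, so Lemma 1 gives $\widetilde P(m)\le0$ whenever $m_a\ge m_b$. The corresponding terms of $I_t$ are nonpositive, since $\Theta_m\ge0$.

For the remaining terms, take $\xi_a=\xi_b=2$, $\xi_d=\xi_o=1$ and $\xi_i=w_i$. Then $\xi^m=\lambda(m)$ and $L(\xi)=1-1/M$. By (5) and (6),
$$I_t(x)^+\le4^{e+1}\|P\|\,(1-1/M)^{s_t}\,R(x)^+ .$$
Since $\sum_t(1-1/M)^{s_t}\le M<8$,
$$2\kappa\sum_{t\ge0}I_t(x)^+\le4^{e+3}\,16^{-n}R(x)^+\le|R(x)|.\qquad∎$$

**Proof of Lemma 4.** Substitution gives $R(x(z))=0$. By (3) and (4), $\Theta_m(x(z))\le4z\,W^m(D)$. Apply (6) with $\xi$ equal to row $D$ of Figure 1, for which $L(\xi)=1$. This gives the bound on $|I_t|$.

Since $I_t$ is a finite sum, the limit can be taken term by term. The terms with $j<0$ vanish by (5). For $j\ge0$, the argument of $\Theta$ in (4) has last coordinate $2^{m_d+1}z$, and its value of $S$ is $\Delta(m)+2^{j+2}z$, where
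$$\Delta(m)=2^{j+2}(2g^*-1)-2^{1-j}(g^*-2)-6g(m).$$
Recall that $g^*$ is odd.

- If $j\ge2$, then $\Delta(m)$ is not an integer.
- If $j=1$, then $\Delta(m)$ is an odd integer.
- If $j=0$, then $\Delta(m)=6(g^*-g(m))$.

By unique factorization, $\Delta(m)=0$ exactly when $m_a=m_b$ and $(m_1,\ldots,m_k)=u^*$.

If $\Delta(m)\ne0$, then for small $z$ the value of $S$ lies outside $[2^{m_d+1}z,\,2^{m_d+3}z]$, so $\Theta_m(x(z))=0$. If $\Delta(m)=0$, then $S=4z$. In that case $\Theta_m(x(z))$ equals $4z\lambda(m)$ when $m_d=0$, and equals $0$ when $m_d\ge1$. Moreover, $\widetilde P(m)=(m_a)_e\,h(u^*)=(m_a)_e$ by Lemma 1. Hence
$$\lim_{z\downarrow0}\frac{I_t(x(z))}{z}=4\sum c(m)\,(m_a)_e\,\lambda(m),$$
where the sum runs over $m$ with $|m|=s_t+2e$, $m_a=m_b$, $m_d=0$ and $(m_1,\ldots,m_k)=u^*$. Every term is nonnegative. If $s_t\ge|u^*|$, the term with $m_a=m_b=e$ and $m_o=s_t-|u^*|$ is positive. ∎

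**Proof of Theorem 1.** The construction is effective, and its report set depends only on $k$ and $e$. Positivity, rationality and the claims about the three actions were checked in Section 3.1.

*Part 1.* By Lemmas 2 and 3, $\phi_N(x)\le-x_O<0$ for all $N$ and all positive $x$. We show by induction that the planner's normalized value is $G_N$ at every full-support belief. This is trivial for $N=0$. Suppose it holds for $N$, and recall that posteriors have full support. With $N+1$ agents, starting with the better of $\alpha$ and $\beta$ yields $|R|+L^{n+1}G_N=G_{N+1}$. Starting with $\gamma$ yields $G_{N+1}+\phi_N$, which is smaller. This completes the induction. Every equilibrium attains $G_N$, so $q_H$ is robustly wise.

*Part 2.* Take a zero $u^*\ne0$ and an $N\ge1$ with $s_{N-1}\ge|u^*|$. By Lemma 4, $\sum_{t<N}I_t(x(z))>0$ for some $z>0$, and $R(x(z))=0$. By Lemma 2, $\phi_N>0$ at this point once $x_O>0$ is small enough. Normalize the point to a prior. By continuity, $\phi_N>0$ on a neighborhood of that prior. There, with $N+1$ agents, the planner obtains at least $G_{N+1}+\phi_N$, while every equilibrium obtains $G_{N+1}$.

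*Discounting.* The equilibrium value is $G=\sum_{t\ge0}\delta^tL^{(n+1)t}|R|$. The calculation in Lemma 2 shows that a single use of $\gamma$ has advantage
$$\phi(x)=2\kappa\sum_{t\ge0}\delta^{t+1}I_t(x)-|R(x)|-x_O .$$
If $H$ has no zero, then $\phi<0$ by Lemma 3. So $G$ is a bounded solution of the discounted Bellman equation on full-support beliefs, and it equals the planner's value. If $H$ has a zero, Lemma 4 and dominated convergence show that $\sum_t\delta^{t+1}I_t(x(z))/z$ has a positive limit as $z\downarrow0$. The argument of part 2 then applies. ∎

**Proof of Corollary 1.** We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970; see Davis, 1973). It states that every recursively enumerable subset of $\mathbb N$ has the form $\{t:\ U(t,u)=0\text{ for some }u\in\mathbb N^k\}$ for some $k$ and some integer polynomial $U$. Apply it to the halting set. The polynomials $U(t,\cdot)$ have a common number of variables and bounded degree, so we can use one $e$ and one report set $Y$ for all of them. By Theorem 1, $q_{U(t,\cdot)}$ is robustly wise exactly when $t$ is outside the halting set.

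For rational $q$ and fixed $N$, it is decidable whether all equilibria are efficient at all priors. Randomized equilibria are mixtures of deterministic ones, and there are finitely many deterministic policies. For each, being an equilibrium and being efficient are systems of linear inequalities in $p$. The question is thus a first-order sentence about the reals with rational coefficients, and such sentences are decidable (Tarski, 1951).

Failure of robust wisdom is therefore recursively enumerable, which completes part 1. If part 2 failed for some $N_0$, checking all $N\le N_0$ would decide robust wisdom.

For part 3, keep the same $k$ and $e$, and take $H_t=2u_1-t$. The formulas defining $q_{H_t}$ make sense for every real $t$. The coefficients of $P_0$ are polynomials in $t$. The polynomial $P$ and the number $\kappa$ are obtained from them by arithmetic and absolute values. Nothing else depends on $t$. Hence $t\mapsto q_{H_t}$ is a semialgebraic map.

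If the robustly wise structures formed a semialgebraic set, its preimage under this map would be a finite union of points and intervals. By Theorem 1, that preimage contains every odd positive integer and no even one. This is a contradiction. ∎

**Proof of Theorem 2.** A two-counter machine has configurations $(c_1,c_2,c_3)\in\mathbb N^2\times\{1,\ldots,s\}$, where we may assume $s\ge2$. It reads the control state $c_3$ and whether each of the counters $c_1,c_2$ is zero. Depending on this reading, it either halts or adds a vector $(d_1,d_2,d_3)$, with $|d_1|,|d_2|\le1$, to obtain another configuration. The machine is *mortal* if it halts from every configuration. Mortality of two-counter machines is undecidable (Blondel et al., 2001).

*States.* The states are $A,B,0,1,2,3$. For a full-support belief $p$ and $i\in\{1,2,3\}$, let $\xi_i=p_i/p_0$. Let $c_i(p)$ be the unique integer $c$ with $4^c\xi_i\in(3/4,3]$.

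For $i=1,2$, cut $(0,\infty)$ into relatively closed intervals at the points of $\Gamma_i=\{1/2,1,2\}$. The interval $[1,2]$ *reads* "zero", and $(0,1/2]$ reads "positive". For $i=3$, cut at the points of $\Gamma_3=\{4^{-c},\,2\cdot4^{-c}:1\le c\le s\}$. The interval $[4^{-c},2\cdot4^{-c}]$ reads "$c$". The other intervals have no reading. Whenever $\xi_i$ lies in an interval with a reading, that reading is true of $c_i(p)$.

*Actions.* There is an action $\sigma_J$ for each triple of intervals $J=(J_1,J_2,J_3)$. Its success probabilities are defined by
$$\mu_{\sigma_J}(p)=\frac23+\eta\sum_{i=1}^3\ \sum_{b\in\Gamma_i,\ b\le\inf J_i}(p_i-b\,p_0),$$
where the rational $\eta>0$ is small enough that they all lie in $[1/2,5/6]$. At a full-support belief, $\sigma_J$ is best among these actions exactly when $\xi_i\in J_i$ for all $i$. There are two more actions: $\alpha$ succeeds exactly in state $A$, and $\beta$ exactly in state $B$.

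*Reports.* Call $\sigma_J$ *running* if all three intervals have readings and the machine does not halt on those readings. Every other action, including $\alpha$ and $\beta$, reports the state.

For a running action, let $(d_1,d_2,d_3)$ be the machine's move, and set $d_0=0$. The action gives a blank report with probability $1$ in states $A$ and $B$, and with probability $4^{-s-d_i}\le1/4$ in state $i$. Otherwise it reports the state. Given a blank report, it succeeds with probability $2/3$ in every state. Given a report of state $i$, its success probability is set to make the total equal to $\mu_{\sigma_J}(i)$. The required value lies in $[4/9,8/9]$.

A blank report preserves full support, leaves $p_A/p_B$ unchanged, and multiplies $\xi_i$ by $4^{-d_i}$. It therefore adds $d_i$ to $c_i(p)$. So in any equilibrium, as long as reports are blank, $c(p)$ follows a run of the machine.

*Mortal machines.* Fix a prior $p$. Let $T$ be the number of moves the machine makes from $c(p)$, with $T=0$ if $c(p)$ is not a configuration. In every equilibrium there are at most $T$ blank reports before the state is revealed. All agents after the first $T+1$ take a best action for the true state. The loss is thus at most $T+1$ for every $N$.

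*Other machines.* Take a configuration $c$ with an infinite run. Consider the priors satisfying
$$4^{c_i}\xi_i\in(1,2)\ \text{ for } i=1,2,3,\qquad \tfrac12<p_A/p_B<2,\qquad p_A+p_B>\tfrac34 .$$
They form a nonempty open set. After any number of blank reports, each $\xi_i$ lies in the interior of an interval with a reading. So the best $\sigma_J$ is unique, and it is running. It also beats $\alpha$ and $\beta$, because its success probability is at least $\frac23(p_A+p_B)>\max\{p_A,p_B\}$ at the current belief.

In states $A$ and $B$, every agent therefore succeeds with probability $2/3$, although an informed agent would succeed surely. The planner can learn the state from the first agent, and so falls short of full information by at most $1$. The loss is at least $N(p_A+p_B)/3-1\ge N/4-1$. ∎

**Proof of Theorem 3.** Let $\mu^*(p)=\sum_\omega p_\omega\max_\sigma\mu_\sigma(\omega)$, and let $\rho(p)=\mu^*(p)-\max_\sigma\mu_\sigma(p)$. The function $\rho$ is concave, with values in $[0,1]$.

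Let $\mathcal C_\sigma$ be the polytope of all beliefs, including boundary beliefs, at which $\sigma$ is myopically optimal. Call $\sigma$ *used* if $\mathcal C_\sigma$ contains a full-support belief. Since $q$ is positive, only used actions occur in equilibrium. A *$\sigma$-class* is a maximal set of states in which $\sigma$ has the same outcome distribution. The algorithm first checks the following finite condition.

$(*)$ For every used $\sigma$, every $\sigma$-class $Z$ and every vertex $p$ of $\mathcal C_\sigma$ with $p(Z)=1$, we have $\rho(p)=0$.

*Step 1: robust wisdom implies $(*)$.* Take $\sigma$, $Z$ and $p$ as in $(*)$. Robust wisdom makes $\sigma$ an optimal first action at every full-support belief in $\mathcal C_\sigma$, for every $N$. These beliefs are dense in $\mathcal C_\sigma$, and finite-horizon values are continuous. So $\sigma$ is also optimal at $p$. It leaves $p$ unchanged, and hence $V_N^W(p)=N\mu_\sigma(p)$ for all $N$.

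On the other hand, the planner can try each action $\lceil\sqrt N\rceil$ times and then keep the one with the most successes. By the law of large numbers, $V_N^W(p)/N\to\mu^*(p)$. Thus $\rho(p)=0$.

If $(*)$ fails, the algorithm returns answer 1. Assume from now on that it holds.

*Step 2: a bound from every history.* On $\mathcal C_\sigma$, both $\rho(p)$ and $1-p(Z)$ are affine. By comparing them at the vertices, we can compute $K\ge1$ such that
$$\rho(p)\le K\,(1-p(Z))$$
for every used $\sigma$, every $\sigma$-class $Z$ and every $p\in\mathcal C_\sigma$.

Define
$$b_\sigma(\omega,\omega')=\sum_{\theta,y}\sqrt{q(\theta,y\mid\sigma,\omega)\,q(\theta,y\mid\sigma,\omega')}\ \le\ 1 .$$
Compute a rational $\bar b\in(0,1)$ that bounds $b_\sigma(\omega,\omega')$ whenever $\omega$ and $\omega'$ lie in different $\sigma$-classes. Let $\Phi(p)=(\sum_\omega\sqrt{p_\omega})^2\le|\Omega|$. If $p'$ is the posterior after $\sigma$, Bayes' rule gives
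$$\mathbb E\,\Phi(p')=\sum_{\omega,\omega'}\sqrt{p_\omega p_{\omega'}}\;b_\sigma(\omega,\omega').$$
Let $\sigma$ be an equilibrium action at $p$, and let $Z$ be the $\sigma$-class of a most likely state. Keeping only the pairs formed by that state and a state outside $Z$, we get
$$\Phi(p)-\mathbb E\,\Phi(p')\ge(1-\bar b)\sqrt{\frac{1-p(Z)}{|\Omega|}}\ge(1-\bar b)\sqrt{\frac{\rho(p)}{K|\Omega|}} .$$

Let $p^t$ be the posterior after $t$ agents, and let $\psi_t=\sqrt{\rho(p^t)}$. Summing the last inequality shows that, conditional on any equilibrium history of length $t_0$,
$$\mathbb E\sum_{t\ge t_0}\psi_t\le K',\qquad\text{where } K'=\frac{K|\Omega|^2}{1-\bar b}. \tag{7}$$

*Step 3: a uniform tail bound.* Since $\sqrt\rho$ is concave, $(\psi_t)$ is a supermartingale with values in $[0,1]$. By (7), $\mathbb E\psi_T\le K'/T$. Let $\tau$ be the first $t\ge T$ with $\psi_t>T^{-1/2}$. The maximal inequality gives $\Pr(\tau<\infty)\le K'/\sqrt T$.

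For $T\le t<\tau$ we have $\psi_t^2\le T^{-1/2}\psi_t$, and for $t\ge\tau$ we have $\psi_t^2\le\psi_t$. Applying (7) at $T$ and at $\tau$,
$$\mathbb E\sum_{t\ge T}\rho(p^t)\le\frac{K'+K'^2}{\sqrt T}. \tag{8}$$

*Step 4: the finite check.* Choose $T$ so that the right side of (8) is at most $\varepsilon$. As in the proof of Corollary 1, decide whether all equilibria are efficient at all priors for every $N\le T$. If not, return answer 1. If so, return answer 2. To see that answer 2 is then correct, note that for $N>T$,
$$V_N^W(p)\le V_T^W(p)+(N-T)\mu^*(p),$$
$$V_N^\pi(p)=V_T^W(p)+(N-T)\mu^*(p)-\mathbb E\sum_{t=T}^{N-1}\rho(p^t).$$
By (8), the loss is at most $\varepsilon$. ∎
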